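\documentclass[11pt,reqno,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\D}{\mathcal D}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\e}{\mathrm e}
\newcommand{\MG}{\mathrm{MG}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\title{Almost sure coupling rates for diffusions:\\ lower bounds and an exact criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chazottes, Collet and Redig bound the Gaussian concentration constant of a diffusion in terms of a coupling rate: a function $\gamma$ such that two copies of the process can be coupled with $|X^x_t-X^y_t|\le\gamma(t)|x-y|$ for all $t$, almost surely. We determine when $\gamma$ can decay, allowing all couplings, adapted or not, for the equation $\mathrm dX_t=b(X_t)\dd t+\mathrm dW_t$ on $\R^d$ with $b'$ bounded and uniformly continuous. Decay is possible if and only if large momenta grow along approximate solutions of an associated Hamiltonian system, and we identify the best exponent.

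Strong monotonicity of $-b$ outside a ball is sufficient, and in dimension one it is necessary. For $b(x)=-x+\alpha\sin x$ with $\alpha\ge1$, every rate satisfies $\gamma\ge1$, although the laws at fixed times contract exponentially in the $L^\infty$ Wasserstein distance. Finally, in the plane, a uniformly small, compactly supported change of the noise can force $\gamma\ge1$ for every locally bounded rate and every smooth non-explosive drift.

\medskip
\noindent{\scriptsize\textbf{Key-words:} Markov diffusions, Gaussian concentration, non-adapted couplings, nonlinear generator, strong gradient bound, Gaussian isoperimetry.}
\end{abstract}

\tableofcontents

\section{Introduction}

{\em General background.}
A probability measure $\mu$ on $\R^d$ satisfies the Gaussian concentration bound $\mathrm{GCB}(D)$ if $\log\mu(\e^{u-\mu(u)})\le D\operatorname{lip}(u)^2$ for every Lipschitz function $u$. Chazottes, Collet and Redig \cite{ccr} studied how this bound evolves under a diffusion. One of their tools for non-reversible processes is a coupling of two trajectories in which, almost surely,
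\begin{equation}\label{rate}
|X^x_t-X^y_t|\le\gamma(t)\,|x-y|\qquad\text{for all }t\ge0.
\end{equation}
For unit additive noise, their Theorem 4.2 then propagates $\mathrm{GCB}(D_0)$ to $\mathrm{GCB}(D_t)$ with
\begin{equation}\label{Dt}
D_t=D_0\,\gamma(t)^2+\frac12\int_0^t\gamma(s)^2\dd s .
\end{equation}
Their Theorem 4.3 obtains $\gamma(t)=\e^{-\kappa t}$ by synchronous coupling, under two assumptions: the noise is additive, and the Jacobian matrix of the drift satisfies
\begin{equation}\label{mono}
\langle b'(x)v,v\rangle\le-\kappa|v|^2\qquad(v\in\R^d)
\end{equation}
at every point $x$. The present paper asks how far this approach can be extended.

For a rate exactly equal to $\e^{-\kappa t}$, condition \eqref{mono} is known to be necessary; see von Renesse and Sturm \cite{rs} for the Riemannian prototype and Monmarch\'e \cite{m1} for additive noise. These are short-time arguments, which say nothing about rates $C\e^{-\lambda t}$. Long-time lower bounds are known for the synchronous coupling \cite[Proposition 4]{m2}.

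If one couples only the laws at a fixed time, much less than \eqref{mono} is needed. Eberle \cite{eb} proved contraction in the Wasserstein distance $\mathcal W_1$ for drifts that are dissipative only at large distances, and $\mathcal W_p$ was studied in \cite{lw,w2,m2}. Recently Lu \cite{lu} reached $p=\infty$ for gradient drifts of this type with a semiconvex potential. By Kuwada's duality \cite{ku}, this amounts to a strong gradient bound with a prefactor. The resulting coupling depends on $t$, whereas \eqref{rate} asks for one coupling that works at all times. We show that the two properties differ, and we find the extra condition that separates them.

\medskip
{\em A perturbed Ornstein--Uhlenbeck process.}
The phenomenon is already visible for
\begin{equation}\label{sine}
\mathrm dX_t=(-X_t+\alpha\sin X_t)\dd t+\mathrm dW_t,\qquad\alpha\ge0 .
\end{equation}
For every $\alpha$, the laws at fixed times contract exponentially in $\mathcal W_\infty$. Nevertheless, for $\alpha\ge1$, every coupling rate satisfies $\gamma(t)\ge1$ at all times.

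Here is the reason, informally. Consider paths that stay near a distant point $z>0$ with $b'(z)=0$. Moving the initial point of such a path upwards by $\epsilon$ multiplies its likelihood by about $\e^{z\epsilon}$. To leading order, the only small deformation that compensates for this is an upward move of the final point by the same amount. These paths are very rare, but an almost sure bound has to accommodate them.

The obstruction comes from infinity. If the sine in \eqref{sine} is smoothly cut off outside any bounded interval, we construct a coupling at rate $C\e^{-\lambda t}$, however many wells remain.

\medskip
{\em Outline of the paper.}
Section \ref{sec:setting} states the criterion for unit additive noise and drifts with a bounded, uniformly continuous derivative. Section \ref{sec:lower} proves a lower bound valid for all couplings and applies it to \eqref{sine}. Section \ref{sec:upper} constructs a coupling whenever this lower bound does not forbid one. In Section \ref{sec:further} we return to the two assumptions of \cite[Theorem 4.3]{ccr}. In our class, monotonicity can be dropped on a compact set. Additivity of the noise cannot. The appendices contain fixed-time estimates and a duality lemma. We do not estimate the prefactors of our couplings, which may depend on the dimension.

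\section{Setting and main questions}\label{sec:setting}

\subsection{Coupling rates: definitions}

Except in Section \ref{sec:cov}, $X=X^x$ is the solution of
\begin{equation}\label{sde}
\mathrm dX_t=b(X_t)\dd t+\mathrm dW_t,\qquad X_0=x\in\R^d,
\end{equation}
and we make the following assumption.
\begin{itemize}
\item[(H)] The drift $b$ is $C^1$, and $b'$ is bounded and uniformly continuous.
\end{itemize}
No reversibility is assumed. We let $L\ge1$ bound the operator norm of $b'$, and we let $\omega$ be a bounded, concave modulus of continuity of $b'$. We write $S_t$ for the semigroup, $\mathcal L$ for the generator, $(\mathcal F_t)$ for the filtration of $W$, and $\varphi_t$ for the flow of $\dot z=b(z)$.

\begin{definition}
A \emph{rate} is a locally integrable function $\gamma:[0,\infty)\to[0,\infty)$ with $\gamma(0)=1$. The process \emph{can be coupled at rate $\gamma$} if, for all $x,y$, the laws of the paths $X^x$ and $X^y$ admit a coupling in which \eqref{rate} holds almost surely.
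\end{definition}

This is \cite[Definition 4.1]{ccr}, with local integrability added; the latter holds whenever \eqref{Dt} is finite. The coupling need not be Markovian or adapted. We address three questions.
\begin{itemize}
\item[(Q1)] For which drifts can the bound \eqref{Dt} be made uniform in time?
\item[(Q2)] How is the coupling condition related to the strong gradient bound (compare \cite[Remark 4.2]{ccr})?
\item[(Q3)] Which assumptions of \cite[Theorem 4.3]{ccr} may be violated on a compact set?
\end{itemize}

\subsection{Equivalence between coupling and momentum growth}

The nonlinear generator used in \cite{ccr} is
\[
\e^{-u}\mathcal L\e^{u}=\mathsf H(\cdot,\nabla u)+\tfrac12\Delta u,\qquad \mathsf H(z,p)=\langle b(z),p\rangle+\tfrac12|p|^2 .
\]
A \emph{controlled path} on $[0,T]$ is a pair $(z,p)$ of absolutely continuous functions with $\dot z=b(z)+p$. Its \emph{defect} is
\[
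f=\dot p+b'(z)^{\top}p .
\]
Thus $f=0$ exactly when $(z,p)$ solves Hamilton's equations for $\mathsf H$. Gronwall's lemma gives
\begin{equation}\label{gron}
|p_t|\le\e^{L|t-t'|}\Big(|p_{t'}|+\int_0^T|f_s|\dd s\Big),\qquad t,t'\in[0,T].
\end{equation}

\begin{definition}[Momentum growth]
Let $T,\theta>0$. We say that $\MG(T,\theta)$ holds if there are constants $A,K$ such that every controlled path on $[0,T]$ satisfies
\begin{equation}\label{MG}
|p_0|\le\theta\,|p_T|+A\int_0^T|f_t|\dd t+K .
\end{equation}
\end{definition}

By iteration, $\MG(T,\theta)$ implies $\MG(kT,\theta^k)$. We define three exponents. Each is the supremum of the $\lambda>0$ with the stated property, with $\sup\emptyset=0$.
\begin{itemize}
\item[$\lambda_{\rm c}$:] the process can be coupled at a rate $\gamma(t)\le C\e^{-\lambda t}$, for some $C$.
\item[$\lambda_{\rm g}$:] for some $C$, one has $|\nabla S_t\psi|\le C\e^{-\lambda t}S_t|\nabla\psi|$ for all $t\ge0$ and $\psi\in C_b^1$.
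\item[$\lambda_{\rm m}$:] $\MG(T,\e^{-\lambda T})$ holds for some $T>0$.
\end{itemize}
The following theorem answers (Q1) and (Q2).

\begin{theorem}\label{main}
Under \textup{(H)}, the following are equivalent.
\begin{enumerate}
\item[\textup{(a)}] The process can be coupled at a rate with $\gamma(T)<1$ for some $T$.
\item[\textup{(b)}] It can be coupled at a rate with $\int_0^\infty\gamma(t)^2\dd t<\infty$.
\item[\textup{(c)}] It can be coupled at a rate $\gamma(t)\le C\e^{-\lambda t}$ with $\lambda>0$.
\item[\textup{(d)}] $\MG(T,\theta)$ holds for some $T>0$ and $\theta<1$.
\end{enumerate}
In all cases, $\lambda_{\rm c}=\min(\lambda_{\rm g},\lambda_{\rm m})$.
\end{theorem}

The implications (c)$\Rightarrow$(b)$\Rightarrow$(a) are immediate. The rest is proved in the next two sections.

\section{Lower bounds on coupling rates}\label{sec:lower}

\subsection{A general result}

\begin{theorem}\label{lower}
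Assume \textup{(H)}, and that the process can be coupled at rate $\gamma$. For all $T,\eta>0$ there is a constant $K$ such that every controlled path on $[0,T]$ satisfies
\begin{equation}\label{low}
|p_0|\le(\gamma(T)+\eta)\,|p_T|+\int_0^T(\gamma(t)+\eta)\,|f_t|\dd t+K .
\end{equation}
\end{theorem}

\begin{proof}
We test the coupling on an exponential functional that forces $X$ to follow $z$. Put $Y=X-z$ and $\beta_t(v)=b(z_t+v)-b(z_t)$, so that $\mathrm dY_t=(\beta_t(Y_t)-p_t)\dd t+\mathrm dW_t$. For $R>0$, define
\[
\Psi(X)=\langle p_T,Y_T\rangle-\int_0^T\Big(\langle f_t,Y_t\rangle+\langle p_t,\beta_t(Y_t)-b'(z_t)Y_t\rangle+R|Y_t|\Big)\dd t
\]
and $Z(x)=\E\,\e^{\Psi(X^x)}$. Differentiating $\langle p_t,Y_t\rangle$, we get
\[
\Psi(X^x)=\langle p_0,x-z_0\rangle+\int_0^T\langle p_t,\mathrm dW_t\rangle-\int_0^T\big(|p_t|^2+R|Y_t|\big)\dd t .
\]
Let $\widetilde\PP$ be the Cameron--Martin tilt under which $B=W-\int_0^\cdot p$ is a Brownian motion. Then
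\[
Z(x)=\e^{\langle p_0,x-z_0\rangle-\frac12\int_0^T|p|^2}\;\widetilde\E\,\e^{-R\int_0^T|Y_t|\dd t},\qquad \mathrm dY_t=\beta_t(Y_t)\dd t+\mathrm dB_t .
\]
For fixed $B$, the path $Y$ is an $\e^{LT}$-Lipschitz function of $x$. Hence, for a unit vector $n$ with $\langle p_0,n\rangle=|p_0|$,
\begin{equation}\label{Zlow}
\log\frac{Z(z_0+\epsilon n)}{Z(z_0)}\ge\epsilon\big(|p_0|-RT\e^{LT}\big).
\end{equation}

Now couple $X=X^{z_0}$ and $X'=X^{z_0+\epsilon n}$ at rate $\gamma$. The definition of $\Psi$ gives $\Psi(X')\le\Psi(X)+\epsilon G_\epsilon$, where
\[
G_\epsilon=\gamma(T)|p_T|+\int_0^T\gamma(t)\Big(|f_t|+R+|p_t|\,\omega\big(|Y_t|+\epsilon\gamma(t)\big)\Big)\dd t .
\]
This is a function of $X$ alone, bounded uniformly in $\epsilon$. With $Q=\e^{\Psi(X)}\PP/Z(z_0)$, the left side of \eqref{Zlow} is therefore at most $\log\E_Q\e^{\epsilon G_\epsilon}$. Dividing by $\epsilon$ and letting $\epsilon\downarrow0$, we obtain
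\begin{equation}\label{low2}
|p_0|\le\gamma(T)|p_T|+\int_0^T\gamma(t)|f_t|\dd t+CR+\|p\|_\infty\,\E_Q\int_0^T\gamma(t)\,\omega(|Y_t|)\dd t,
\end{equation}
where $C=T\e^{LT}+\int_0^T\gamma$.

It remains to show that the last expectation tends to $0$ as $R\to\infty$, uniformly in $(z,p)$. Let $V=\int_0^T|Y_t|\dd t$. The density of $Q$ with respect to $\widetilde\PP$ is proportional to $\e^{-RV}$, and $V\le T\e^{LT}\sup_{[0,T]}|B|$. Since relative entropy is nonnegative, for every $\delta>0$,
\[
\E_QV\le-\frac1R\log\widetilde\E\,\e^{-RV}\le\delta-\frac1R\log\widetilde\PP\Big(T\e^{LT}\sup_{[0,T]}|B|\le\delta\Big).
\]
So $\E_QV\to0$ uniformly. By concavity, for any $M>0$ the expectation in \eqref{low2} is at most
\[
MT\,\omega(\E_QV/T)+\|\omega\|_\infty\int_0^T\gamma\,\mathbf 1_{\{\gamma>M\}}\dd t .
\]
Choose $M$ and then $R$ so that this is at most $\eta\e^{-LT}$, and bound $\|p\|_\infty$ by \eqref{gron} with $t'=T$.
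\end{proof}

\begin{proof}[Proof of \textup{(a)$\Rightarrow$(d)} and of $\lambda_{\rm c}\le\min(\lambda_{\rm g},\lambda_{\rm m})$]
Let $\gamma(T)<1$, and choose $\eta,\delta>0$ with $\theta:=\e^{2L\delta}(\gamma(T)+\eta)<1$. Given a controlled path on $[0,T+\delta]$, apply \eqref{low} on $[s,s+T]$ for $s\in[0,\delta]$, and apply \eqref{gron} at both ends:
\[
|p_0|\le\theta|p_{T+\delta}|+C\int_0^{T+\delta}|f_t|\dd t+C\int_0^T\gamma(t)|f_{s+t}|\dd t+C .
\]
The average over $s$ of the last integral is at most $\delta^{-1}\int_0^T\gamma\cdot\int_0^{T+\delta}|f|$. Thus $\MG(T+\delta,\theta)$ holds.

If $\gamma(t)\le C\e^{-\lambda t}$, then \eqref{low} gives $\MG(T,2C\e^{-\lambda T})$ for every $T$, whence $\lambda_{\rm m}\ge\lambda$. Finally, \eqref{rate} yields
\[
|S_t\psi(y)-S_t\psi(x)|\le\gamma(t)|x-y|\;\E\sup\big\{|\nabla\psi(v)|:|v-X_t^x|\le\gamma(t)|x-y|\big\}.
\]
Letting $y\to x$ shows that $\lambda_{\rm g}\ge\lambda$.
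\end{proof}

\subsection{Example: the perturbed Ornstein--Uhlenbeck process}

\begin{theorem}\label{thmsine}
Suppose that \eqref{sine} can be coupled at rate $\gamma$.
\begin{enumerate}
\item If $\alpha\ge1$, then $\gamma(t)\ge1$ for every $t$.
\item If $0\le\alpha<1$ and $\kappa=1-\alpha$, then $\int_0^t\gamma^2\ge(1-\e^{-2\kappa t})/(2\kappa)$ for every $t$. The synchronous coupling attains equality.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\kappa=(1-\alpha)_+$ and choose $x_0$ with $|b'(x_0)|=\kappa$. The constant pair $z=x_0+2\pi k$, $p=-b(z)$ is a controlled path with $|f|=\kappa|p|$. In \eqref{low}, divide by $|p|$, let $k\to\infty$, and then let $\eta\downarrow0$. We obtain
\[
\gamma(t)+\kappa G(t)\ge1,\qquad G(t):=\int_0^t\gamma .
\]
This proves the first statement. If $\kappa>0$, it gives $G(t)\ge(1-\e^{-\kappa t})/\kappa$, and so
\[
\int_0^t\gamma^2\ge\int_0^{G(t)}(1-\kappa u)_+\dd u\ge\frac{1-\e^{-2\kappa t}}{2\kappa}.
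\]
Since $b'\le-\kappa$, the synchronous coupling has rate $\e^{-\kappa t}$.
\end{proof}

So the smallness condition on perturbations of the drift in \cite[Section 4.4.2, Example 3]{ccr} is the exact threshold for this family. Whatever the coupling, the integral in \eqref{Dt} is at least $t$ when $\alpha\ge1$, and its limit as $t\to\infty$ diverges when $\alpha\uparrow1$.

The true concentration constant behaves differently. The process stays within distance $\alpha$ of the Ornstein--Uhlenbeck process with the same noise and initial point. If the initial law satisfies GCB, a Gaussian moment is thus bounded uniformly in $t$ and in $\alpha$ on bounded sets. The same then holds for the optimal GCB constant, by \cite[Theorem 2.1]{ccr} or \cite[Theorem 2.3]{dgw}. Moreover, $|\varphi_t(x)-\varphi_t(y)|\le\e^{-t}|x-y|+2\alpha$, so $\lambda_{\rm g}>0$ by Proposition \ref{fixed} below (or by \cite{lu}). Hence $0=\lambda_{\rm c}<\lambda_{\rm g}$ for $\alpha\ge1$.

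\section{Gradient bounds on path space and construction of couplings}\label{sec:upper}

The following result completes the proof of Theorem \ref{main}.

\begin{theorem}\label{upper}
Assume \textup{(H)} and $\lambda_{\rm m}>0$. Then $\lambda_{\rm g}>0$ and $\lambda_{\rm c}\ge\min(\lambda_{\rm g},\lambda_{\rm m})$.
\end{theorem}

We prove a gradient bound for functionals of the path, with a small weight on the derivative at the final time, and then apply duality. Momentum growth handles the functionals that describe rare events. The others either have a sizeable derivative at intermediate times or are close to functions of the endpoint.

\subsection{Some preparatory estimates}

Fix $T\ge1$. A \emph{cylinder function} is $F=\Phi(X_{t_1},\dots,X_{t_n})$ with $0<t_1<\dots<t_n=T$ and $\Phi\in C_b^1$. Evaluating the derivatives of $\Phi$ along the path, we set
\[
|\nabla_TF|=|\nabla_n\Phi|,\qquad|\nabla^\circ F|=\sum_{i<n}|\nabla_i\Phi|,\qquad|\nabla F|=|\nabla_TF|+|\nabla^\circ F| .
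\]
We write $\nabla_x\E F$ for the gradient with respect to the starting point. Let $J_{t,t'}$ solve $\partial_{t'}J_{t,t'}=b'(X_{t'})J_{t,t'}$ with $J_{t,t}=\mathrm{Id}$, and let $\D$ be the Malliavin derivative. Then
\begin{equation}\label{mall}
\D_tF=\sum_{t_i>t}J_{t,t_i}^\top\nabla_i\Phi\quad(0\le t<T),\qquad\nabla_x\E F=\E\,\D_0F .
\end{equation}
Between the times $t_i$ we have $\partial_t\D_tF=-b'(X_t)^\top\D_tF$. At $t_i$ there is a jump of size $|\nabla_i\Phi|$.

For $G$ in the Sobolev space $\mathbb D^{1,2}$ and $v$ bounded and adapted, Gaussian integration by parts \cite{nu} reads
\begin{equation}\label{ibp}
\E\Big[G\int_0^T\langle v_t,\mathrm dW_t\rangle\Big]=\E\int_0^T\langle\D_tG,v_t\rangle\dd t .
\end{equation}
Let $\xi=\int_0^1J_{0,t}^\top\dd W_t$ be Bismut's weight. Then $\E[F\xi]=\E\sum_i(t_i\wedge1)J_{0,t_i}^\top\nabla_i\Phi$, so that
\begin{equation}\label{bismut}
\big|\nabla_x\E F-\E[F\xi]\big|\le\e^L\,\E|\nabla^\circ F| .
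\end{equation}
If $Q$ has a bounded density and relative entropy $H(Q|\PP)$, then
\begin{equation}\label{ent}
\Big|\E_Q\int_0^T\langle v_t,\mathrm dW_t\rangle\Big|^2\le2H(Q|\PP)\;\E_Q\int_0^T|v_t|^2\dd t .
\end{equation}
To see this, apply the entropy inequality to the exponential martingale of $av$ and optimize over $a\in\R$.

Let $I:[0,1]\to[0,1]$ be the Gaussian isoperimetric function. It is concave, symmetric about $1/2$, and comparable to $m\sqrt{\log(1/m)}$ on $(0,1/2]$. It satisfies $I(0)=0$ and $|I(m)-I(m')|\le I(|m-m'|)$. For $G\in\mathbb D^{1,2}$ with values in $[0,1]$, Bobkov's inequality and the Gaussian $L^1$ Poincar\'e inequality \cite{bo,bl} give
\begin{equation}\label{gauss}
I(\E G)\le\E I(G)+\E\|\D G\|_{L^2[0,T]},\qquad\E|G-\E G|\le2\,\E\|\D G\|_{L^2[0,T]} .
\end{equation}
Apply the first one conditionally on $\mathcal F_{T-s}$, with $0<s\le T$. For cylinder functions with values in $[0,1]$, we get
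\begin{equation}\label{bobkov}
\E\,I\big(\E[F|\mathcal F_{T-s}]\big)\le\E I(F)+\sqrt s\,\e^{Ls}\,\E|\nabla F| .
\end{equation}
The term $\E I(F)$ will be removed by the usual co-area argument.

\begin{lemma}\label{slice}
Fix $x$ and the times $t_i$. If
\[
|\nabla_x\E F|\le\theta\,\E|\nabla_TF|+A\,\E|\nabla^\circ F|+A'\,\E I(F)
\]
for all cylinder functions with values in $[0,1]$, then the inequality without its last term holds for all cylinder functions.
\end{lemma}

\begin{proof}
After an affine change we may assume $0\le F\le1$. Let $h$ be $C^1$ and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Apply the hypothesis to $F_\tau=h((F-\tau)/\epsilon)$ and integrate over $\tau\in[-\epsilon,1]$. The integral of $F_\tau$ is $F$ plus a constant. Those of $|\nabla_TF_\tau|$ and $|\nabla^\circ F_\tau|$ are $|\nabla_TF|$ and $|\nabla^\circ F|$. That of $I(F_\tau)$ is at most $\epsilon$. Let $\epsilon\downarrow0$.
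\end{proof}

\subsection{Estimates at a fixed time}

\begin{lemma}\label{flow}
If $\lambda_{\rm m}>0$, there are $T_0>0$, $\theta_0<1$ and $K_0$ such that
\begin{equation}\label{coarse}
|\varphi_{T_0}(x)-\varphi_{T_0}(y)|\le\theta_0|x-y|+K_0\qquad(x,y\in\R^d).
\end{equation}
\end{lemma}

\begin{proof}
Assume $\MG(T_0,\theta)$ with $\theta<1$. For a unit vector $n$ and $R>0$, let
\[
U(x)=\max_{p\in L^2[0,T_0]}\Big\{R\langle n,z_{T_0}\rangle-\frac12\int_0^{T_0}|p|^2\Big\},\qquad\dot z=b(z)+p,\quad z_0=x .
\]
The maximum exists by weak compactness. The function $U$ is Lipschitz, and $0\le U-R\langle n,\varphi_{T_0}\rangle\le CR^2$. The first-order condition says that a maximizer has zero defect and $p_{T_0}=Rn$. Freezing this control shows that $\nabla U(x)=p_0$ wherever $U$ is differentiable. Hence $\operatorname{lip}(U)\le\theta R+K$, and
\[
\langle n,\varphi_{T_0}(x)-\varphi_{T_0}(y)\rangle\le(\theta+K/R)|x-y|+CR .
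\]
Take $R$ large and maximize over $n$.
\end{proof}

The next statement is auxiliary. For gradient drifts that are dissipative at large distances, Lu \cite{lu} proves the gradient bound with dimension-free constants, through hypercontractivity and isoperimetry. Appendix \ref{appA} proves the qualitative form we need with the same two ingredients.

\begin{proposition}\label{fixed}
Assume \textup{(H)} and \eqref{coarse}. Then $\lambda_{\rm g}>0$. Moreover, there are $s,C>0$ such that, for all $t\ge0$ and all Borel functions $\psi:\R^d\to[0,1]$,
\begin{equation}\label{unif}
I(S_{t+s}\psi)\le C\,S_t\big(I(S_s\psi)\big).
\end{equation}
\end{proposition}

\subsection{Rare events}

\begin{lemma}\label{rare}
Assume \eqref{MG} with constants $T,\theta,A,K$. For every $\eta>0$ there is $m_0\in(0,1/2)$ with the following property. For every $x$ and every cylinder function $F$ with values in $[0,1]$ and $m:=\E F\le m_0$,
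\[
|\nabla_x\E F|\le\theta\,\E|\nabla_TF|+A\,\E|\nabla^\circ F|+\eta\big(\E|\nabla F|+I(m)\big).
\]
\end{lemma}

We split the measure $F\,\PP$ into pieces that are each concentrated near a controlled path. The idea is in the spirit of Eldan's decomposition of low-complexity measures \cite{el}, and of localization by noisy observations \cite{em}.

\begin{proof}
If $m=0$, then $x$ minimizes $\E F$ and there is nothing to prove. Otherwise put
\[
Q=F\,\PP/m,\qquad\Lambda=\E|\nabla F|/m+\sqrt{\log(1/m)} .
\]
It suffices to prove the inequality with an error $m\,o(\Lambda)$ as $\Lambda\to\infty$, uniformly in $x$ and $F$. Constants $C$ below depend on neither. We write $\|\cdot\|_1$ for the norm of $L^1[0,T]$.

\smallskip
{\em Step 1: high frequencies are small under $Q$.}
Let $W^{(j)}$ be the piecewise linear interpolation of $W$ with mesh $T2^{-j}$. In L\'evy's construction,
\[
W^{(j+1)}-W^{(j)}=\sum_{k=1}^{2^j}g_{jk}h_{jk},
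\]
where the $g_{jk}$ are independent standard Gaussian vectors under $\PP$. The $h_{jk}$ are tents of height $\frac12\sqrt T\,2^{-j/2}$ on the cells of the grid.

Integrate by parts in $g=g_{jk}$ against the field $g/\sqrt{1+|g|^2}$, whose divergence is at most $d$. This gives
\[
\E[F|g_{jk}|]\le(d+1)m+\E|\nabla_{g_{jk}}F| .
\]
The tents of one level do not overlap, and $W\mapsto X$ is $\e^{LT}$-Lipschitz in the supremum norm. Hence $\sum_k|\nabla_{g_{jk}}F|\le C2^{-j/2}|\nabla F|$. As $\|h_{jk}\|_1=C2^{-3j/2}$, we obtain
\[
\E_Q\|W^{(j+1)}-W^{(j)}\|_1\le C\big(2^{-j/2}+\Lambda4^{-j}\big).
\]
Choose $N=2^{j_0}\in[\Lambda^{2/3},2\Lambda^{2/3})$ and sum over $j\ge j_0$:
\begin{equation}\label{high}
\E_Q\|W-W^{(j_0)}\|_1\le C\Lambda^{-1/3}.
\end{equation}

\smallskip
{\em Step 2: observation of the low frequencies.}
Let $k_r$ be the probability density on $\R^d$ proportional to $\exp(-\sqrt{1+|v|^2/r^2})$, so that $|\nabla\log k_r|\le1/r$. Take $r=\Lambda^{-1/6}$. For $y\in(\R^d)^N$, put
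\[
\chi_y=\prod_{i=1}^Nk_r(W_{iT/N}-y_i),\quad m_y=\E[F\chi_y],\quad Q_y=\frac{F\chi_y}{m_y}\,\PP,\quad\pi(\mathrm dy)=\frac{m_y}m\dd y .
\]
Under $Q_y(\mathrm dW)\pi(\mathrm dy)$, the path $W$ has law $Q$, and the errors $y_i-W_{iT/N}$ are independent with density $k_r$.

Let $w^y=\E_{Q_y}W$, and let $z^y$ solve $z^y_t=x+\int_0^tb(z^y_s)\dd s+w_t^y$. If $\hat y$ is the linear interpolation of $0,y_1,\dots,y_N$, then $\E_{Q_y}\|W-w^y\|_1\le2\E_{Q_y}\|W-\hat y\|_1$. Gronwall's lemma gives $\|X-z^y\|_1\le\e^{LT}\|W-w^y\|_1$. Together with \eqref{high}, this yields
\begin{equation}\label{loc}
\int\E_{Q_y}\|X-z^y\|_1\,\pi(\mathrm dy)\le C\Lambda^{-1/6}.
\end{equation}

We also need an entropy bound. Since $H(Q|\PP)\le\log(1/m)\le\Lambda^2$, the entropy inequality gives $\E_Q|W_t|\le C\Lambda$. Hence $\int|y_i|\dd\pi\le C\Lambda$. Comparing $\pi$ with the density $\prod_ik_1(y_i)$ shows that its differential entropy is at most $CN\Lambda$. As $H(Q_y|\PP)\le\log(\|\chi_y\|_\infty/m_y)$, we get
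\begin{equation}\label{enty}
\int H(Q_y|\PP)\,\pi(\mathrm dy)\le CN\log\Lambda+\log(1/m)+CN\Lambda\le C\Lambda^2 .
\end{equation}

\smallskip
{\em Step 3: each piece defines a controlled path.}
Fix $y$ and write $z=z^y$. By \eqref{ibp}, we have $w^y=\int_0^\cdot p$, and thus $\dot z=b(z)+p$, where
\[
p_t=\frac{\E\,\D_t(F\chi_y)}{m_y}=\frac{\E[\chi_y\D_tF]}{m_y}+\ell_t,\qquad\ell_t=\sum_{iT/N>t}\E_{Q_y}\nabla\log k_r(W_{iT/N}-y_i).
\]
The step function $\ell$ has supremum norm and total variation at most $N/r\le2\Lambda^{5/6}$. The function $p$ is piecewise $C^1$. By \eqref{mall}, between its jumps,
\[
\dot p_t+b'(z_t)^\top p_t=a_t+O(\Lambda^{5/6}),\qquad a_t=\frac1{m_y}\E\Big[\big(b'(z_t)-b'(X_t)\big)^\top\D_t(F\chi_y)\Big].
\]
Inequality \eqref{MG} extends to such $p$, with $p_T$ read as a left limit and the sizes of the jumps added to $\int|f|$. To see this, replace the jumps by steep linear ramps and pass to the limit. Therefore
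\begin{equation}\label{piece}
\frac{|\E[\chi_y\D_0F]|}{m_y}\le\frac{\E\big[\chi_y(\theta|\nabla_TF|+A|\nabla^\circ F|)\big]}{m_y}+A\int_0^T|a_t|\dd t+C\Lambda^{5/6}.
\end{equation}

Choose deterministic unit vectors $n_t$ with $\langle a_t,n_t\rangle=|a_t|$, and let $v_t=(b'(z_t)-b'(X_t))n_t$. This process is bounded and adapted, and $|v_t|^2\le C\omega(|X_t-z_t|)$. By \eqref{ibp} and \eqref{ent},
\[
\int_0^T|a_t|\dd t=\E_{Q_y}\int_0^T\langle v_t,\mathrm dW_t\rangle\le C\Big(H(Q_y|\PP)\;\E_{Q_y}\int_0^T\omega(|X_t-z_t|)\dd t\Big)^{1/2}.
\]
By the Cauchy--Schwarz inequality, the concavity of $\omega$, \eqref{loc} and \eqref{enty}, the $\pi$-integral of the right side is at most $C\Lambda\,\omega(C\Lambda^{-1/6})^{1/2}=o(\Lambda)$. Integrate \eqref{piece} against $\pi$, using $\int\chi_y\dd y=1$ and $\nabla_x\E F=\E\,\D_0F$. The lemma follows.
\end{proof}

\subsection{Functionals close to functions of the endpoint}

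The next lemma is a weak Poincar\'e inequality, of the kind studied in \cite{rw}, averaged over the bridges of $X$.

\begin{lemma}\label{bridge}
For all $T\ge1$ and $\eta>0$ there is $\delta>0$ with the following property. For every $x$ and every cylinder function $F$ with values in $[0,1]$ and $\E|\nabla^\circ F|\le\delta$, there is $\psi\in C_b^1$ with values in $[0,1]$ such that $\E|F-\psi(X_T)|\le\eta$.
\end{lemma}

\begin{proof}
Let $z_t=\varphi_t(x)$ and $\beta_t(v)=b(z_t+v)-b(z_t)$. The law of $X-z$ has a density $\rho$ with respect to Wiener measure, where
\begin{align*}
\log\rho&=\int_0^T\langle\beta_t(W_t),\mathrm dW_t\rangle-\frac12\int_0^T|\beta_t(W_t)|^2\dd t,\\
\D_t\log\rho&=\beta_t(W_t)+\int_t^T\beta_s'(W_s)^\top\big(\mathrm dW_s-\beta_s(W_s)\dd s\big).
\end{align*}
Since $|\beta_t(v)|\le L|v|$ and $\|\beta_t'\|\le L$, the quantities $\E|\log\rho|$, $\E\|\D\log\rho\|^2_{L^2[0,T]}$ and $\E[\rho\log\rho]=\frac12\E\int_0^T|\beta_t(X_t-z_t)|^2\dd t$ are bounded uniformly in $x$.

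Let $G=F(z+W)$ and $\zeta=M\rho/(1+M\rho)$. Then $\zeta\le M\rho$ and $\D\zeta=\zeta(1-\zeta)\D\log\rho$. Also $\epsilon_M:=\sup_x(\E(1-\zeta)^2)^{1/2}\to0$ as $M\to\infty$.

Apply the second inequality of \eqref{gauss} to $G\zeta$, conditionally on $W_T$. Only the projection of $\D(G\zeta)$ on the functions of mean zero in $L^2[0,T]$ enters. This projection removes the constant term $\nabla_n\Phi$ from $\D G$. Hence
\[
\E\big|G-\E[G\zeta|W_T]\big|\le\epsilon_M+2\sqrt T\,M\delta+C\epsilon_M .
\]
The right side is as small as we wish if we choose $M$ and then $\delta$. Define $\psi$ by $\psi(z_T+W_T)=\E[G\zeta|W_T]$. The densities $\rho$ are uniformly integrable, so
\[
\E|F-\psi(X_T)|=\E\big[\rho\,|G-\psi(z_T+W_T)|\big]
\]
can be made smaller than $\eta/2$, uniformly in $x$. Finally, approximate $\psi$ by a $C^1_b$ function in $L^1$ of the law of $X_T$.
\end{proof}

\subsection{Proof of Theorem \ref{upper}}

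By Lemma \ref{flow} and Proposition \ref{fixed}, we have $\lambda_{\rm g}>0$, and \eqref{unif} holds for some $s$. Fix $0<\lambda<\min(\lambda_{\rm g},\lambda_{\rm m})$. There are arbitrarily large $T\ge s+1$ such that $\MG(T,\theta)$ holds with $\theta=\e^{-\lambda T}$. In this proof, constants $C$ do \emph{not} depend on $T$.

Let $\psi\in C^1_b$ take values in $[0,1]$. From \eqref{bismut}, \eqref{ent} and the symmetry $\psi\leftrightarrow1-\psi$, we get the reverse isoperimetric inequality $|\nabla S_1\psi|\le CI(S_1\psi)$ of \cite{bl}. Since $\lambda<\lambda_{\rm g}$ and $I$ is concave,
\begin{equation}\label{rev}
|\E[\psi(X_T)\xi]|=|\nabla S_T\psi(x)|\le C\theta\,S_{T-1}|\nabla S_1\psi|(x)\le C\theta\,I(S_T\psi(x)).
\end{equation}

We claim that there is $A_T$ such that, for all $x$ and all cylinder functions with values in $[0,1]$,
\begin{equation}\label{claim}
|\nabla_x\E F|\le C\theta\,\E|\nabla_TF|+A_T\,\E|\nabla^\circ F|+A_T\,\E I(F).
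\end{equation}
By symmetry we may assume $m=\E F\le1/2$. Let $m_0$ be given by Lemma \ref{rare} with $\eta=\theta/(1+\sqrt T\e^{LT})$. Let $\delta$ be given by Lemma \ref{bridge} for an accuracy $\eta'\le1/2$, to be chosen below in terms of $m_0$ and $\theta$.

\smallskip
{\em Case 1: $m\le m_0$.} The claim follows from Lemma \ref{rare} and from \eqref{bobkov} with $T$ in place of $s$.

\smallskip
{\em Case 2: $\E|\nabla^\circ F|>\delta$.} By \eqref{bismut}, $|\nabla_x\E F|\le(\e^L+\E|\xi|/\delta)\,\E|\nabla^\circ F|$, and $\E|\xi|\le\sqrt d\,\e^L$.

\smallskip
{\em Case 3: $m>m_0$ and $\E|\nabla^\circ F|\le\delta$.} Choose $\psi$ with $\E|F-\psi(X_T)|\le\eta'$. By \eqref{unif} and the properties of $I$,
\begin{align*}
I(m)&\le C\,\E\,I\big(S_s\psi(X_{T-s})\big)+I(\eta')\\
&\le C\,\E\,I\big(\E[F|\mathcal F_{T-s}]\big)+(C+1)I(\eta').
\end{align*}
We take $\eta'$ so small that the last term is at most $I(m_0)/2$ and $\sqrt{\eta'}\le\theta I(m_0)$. Since $s$ does not depend on $T$, \eqref{bobkov} gives
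\[
I(m)\le C\big(\E I(F)+\E|\nabla F|\big).
\]
On the other hand, by \eqref{bismut}, the Cauchy--Schwarz inequality and \eqref{rev},
\begin{align*}
|\nabla_x\E F|&\le C\,\E|\nabla^\circ F|+C\sqrt{\eta'}+C\theta\big(I(m)+I(\eta')\big)\\
&\le C\,\E|\nabla^\circ F|+C\theta I(m).
\end{align*}
These two estimates prove \eqref{claim}.

\smallskip
Lemma \ref{slice} removes the last term of \eqref{claim}. By Lemma \ref{dual} in Appendix \ref{appB}, the process can be coupled at a rate bounded by a constant times $(C\e^{-\lambda T})^{\lfloor t/T\rfloor}$. Thus $\lambda_{\rm c}\ge\lambda-T^{-1}\log C$. Let $T\to\infty$, and then let $\lambda$ increase to $\min(\lambda_{\rm g},\lambda_{\rm m})$. \qed

\section{Further results: changes on a compact set}\label{sec:further}

We now answer (Q3).

\subsection{Drifts that are monotone outside a ball}

\begin{theorem}
Assume \textup{(H)}. Suppose that \eqref{mono} holds with some $\kappa>0$ for all $|x|>R$. Then $\lambda_{\rm m}\ge\kappa$, and the process can be coupled at an exponentially decaying rate. If $d=1$, the conditions of Theorem \ref{main} hold if and only if
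\[
\limsup_{|x|\to\infty}b'(x)<0 .
\]
\end{theorem}

\begin{proof}
We show that a controlled path with large momentum crosses the ball quickly. Let $T=1/(10L)$ and $A=10$, and take $K>4\max_{|x|\le R}|b(x)|$. To check \eqref{MG}, we may assume that $P:=|p_0|\ge K$ and $\int_0^T|f|\le P/10$. Gronwall's lemma then gives $|p_t-p_0|\le\e^{1/10}P/5\le P/4$.

Suppose that $z$ first meets the ball $\{|x|\le R\}$ at time $t_0$. For $t\ge t_0$ we have $|\dot z_t-p_0|\le P/2+L|z_t-z_{t_0}|$. It follows that $|z_t-z_{t_0}|\le2PT$, and then that $|\dot z_t-p_0|\le7P/10$. So $z$ advances in the direction of $p_0$ at speed at least $3P/10$, and it spends a time at most $7R/K$ in the ball. Since $\kappa\le L$,
\[
\frac{\mathrm d}{\mathrm dt}|p_t|\ge\big(\kappa-2L\,\mathbf 1_{\{|z_t|\le R\}}\big)|p_t|-|f_t| .
\]
Integrating gives \eqref{MG} with $\theta=\e^{-\kappa T+14LR/K}$. As $K$ can be arbitrarily large, $\lambda_{\rm m}\ge\kappa$, and Theorem \ref{main} applies.

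Conversely, let $d=1$ and assume $\MG(T,\theta)$ with $\theta<1$. By Lemma \ref{flow}, $\varphi_{T_0}(x)-x\to\mp\infty$ as $x\to\pm\infty$. This difference has the sign of $b(x)$, and its modulus is at most $T_0\e^{LT_0}|b(x)|$. Hence $b(x)\to\mp\infty$. The constant controlled path $(x,-b(x))$ gives
\[
(1-\theta)|b(x)|\le AT\,|b'(x)|\,|b(x)|+K .
\]
Thus $|b'|$ is bounded away from zero near $\pm\infty$. By continuity, $b'$ has a constant sign near each end, and the limits of $b$ force this sign to be negative.
\end{proof}

In particular, a drift satisfying (H) and \eqref{mono} with $\kappa>0$ can be changed by any compactly supported $C^1$ vector field, however large, without losing an exponentially decaying rate.

\subsection{Space-dependent covariance}\label{sec:cov}

\begin{theorem}
For every $\delta\in(0,1/4)$ there is a smooth matrix field $\sigma$ on $\R^2$, equal to $\mathrm{Id}$ outside a compact set and satisfying $\|\sigma-\mathrm{Id}\|_\infty\le3\delta$, with the following property. Let $b$ be any smooth drift for which $\mathrm dX_t=b(X_t)\dd t+\sigma(X_t)\dd W_t$ does not explode. If this process can be coupled at a locally bounded rate $\gamma$, then $\gamma(T)\ge1$ for every $T$.
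\end{theorem}

\begin{proof}
We make the unit circle a stable closed geodesic of the metric $(\sigma\sigma^\top)^{-1}$, and we test the coupling on paths that wind around it quickly.

Let $\vartheta$ be the polar angle, $u=|x|-1$, and $(e_r,e_\vartheta)$ the polar frame. Choose a smooth function $\chi$ with $|\chi|\le2\delta$, equal to $u$ for $|u|\le\delta$ and to $0$ for $|u|\ge2\delta$. Put
\[
\sigma=\mathrm{Id}+\chi(u)\,(e_\vartheta-e_r)\,e_\vartheta^\top .
\]
As long as $|u_t|\le\delta$, the continuous lift of the angle and the radial coordinate satisfy
\[
\mathrm d\vartheta_t=\mathrm dB^1_t+\beta_1\dd t,\qquad\mathrm du_t=-u_t\dd B^1_t+\mathrm dB^2_t+\beta_2\dd t .
\]
Here $(B^1,B^2)$ is a planar Brownian motion, and the $\beta_i(u,\vartheta)$ are smooth and $2\pi$-periodic in $\vartheta$. Let $c$ be the mean of $\beta_1(0,\cdot)$. The function
\[
g(u,\vartheta)=\int_0^\vartheta\big(c-\beta_1(0,s)\big)\dd s+\int_0^\infty\big(\beta_1(u\e^{-s},\vartheta+s)-\beta_1(0,\vartheta+s)\big)\dd s
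\]
is smooth and periodic, and it solves $(\partial_\vartheta-u\partial_u)g=c-\beta_1$.

Start on the unit circle, and let $E_a=\{\sup_{t\le T}|u_t|<a\}$ for $0<a\le\delta$. Under $\PP_v=\e^{vB_T^1-v^2T/2}\PP$, the process acquires the extra drift $v(\partial_\vartheta-u\partial_u)$. It\^o's formula for $g$ shows that, on $E_a$,
\[
v\int_0^T\beta_1\dd t=vcT+M_T+O(1).
\]
Here $M$ is a $\PP_v$-martingale, stopped on leaving the annulus. Its bracket and the $O(1)$ term are bounded uniformly in $v>0$. The drift of $u_t^4$ is at most $-4vu_t^4+Cu_t^2\le C'/v$, so $\PP_v(E_a)\to1$ as $v\to\infty$. Since $\E_v\e^{\pm M_T}\le C$, the Cauchy--Schwarz inequality bounds $\E_v[\e^{M_T}\mathbf 1_{E_a}]$ away from zero for large $v$. Therefore
\begin{equation}\label{wind}
\log\E\big[\e^{v\vartheta_T}\mathbf 1_{E_a}\big]=v\vartheta_0+\tfrac12v^2T+vcT+O(1)\qquad(v\to\infty).
\end{equation}

Fix $a\le\delta/2$, and $\epsilon>0$ with $\epsilon\sup_{[0,T]}\gamma\le a$. Couple $X$ and $X'$ at rate $\gamma$, starting on the circle at the angles $\epsilon$ and $0$. If $X\in E_a$, then $X'\in E_{2a}$, and the segment joining $X_t$ to $X'_t$ stays in $\{|x|\ge1-2a\}$. By continuity in $t$, the angle swept by this segment is $\vartheta_t-\vartheta'_t$. Hence $\vartheta_T\le\vartheta_T'+\epsilon\gamma(T)/(1-2a)$ on this event. Apply \eqref{wind} to $(X,E_a)$ and to $(X',E_{2a})$:
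\[
v\epsilon\le\frac{v\epsilon\,\gamma(T)}{1-2a}+O(1).
\]
Let $v\to\infty$ and then $a\downarrow0$.
\end{proof}

The theorem applies, for instance, to $b(x)=-\kappa x$ with $\kappa$ arbitrarily large and $\sigma$ fixed.

\appendix

\section{Proof of Proposition \ref{fixed}}\label{appA}

Let $\mu_t$ be the law of $X^x_t$. All constants are uniform in $x$ and $t$. The main step is the following estimate. For every $\epsilon\in(0,1)$ and all sufficiently large $s$,
\begin{equation}\label{key}
\mu_t\big((S_s\psi)^2\big)\le m^{2-\epsilon}\qquad\text{whenever }0\le\psi\le1,\quad m=\mu_{t+s}(\psi)\le\tfrac12 .
\end{equation}

\smallskip
{\em Step 1: a Harnack inequality.}
Put $\Xi_t=|X^x_t-\varphi_t(x)|$. By \eqref{coarse} and Gronwall's lemma,
\[
\Xi_{t+T_0}\le\theta_0\Xi_t+K_0+\e^{LT_0}\sup_{\tau\le T_0}|W_{t+\tau}-W_t| ,
\]
while $\Xi_t\le\e^{LT_0}\sup_{[0,T_0]}|W|$ for $t\le T_0$. The triangle inequality for the sub-Gaussian norm gives $\E\,\e^{a\Xi_t^2}\le2$ for some $a>0$. Iterating \eqref{coarse}, we find that, in the synchronous coupling,
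\[
|X^y_{s-1}-X^{y'}_{s-1}|\le\epsilon_s|y-y'|+\Xi .
\]
Here $\epsilon_s\to0$, and the sub-Gaussian norm of $\Xi$ is bounded uniformly in $s,y,y'$.

For bounded $g\ge0$ and $q\ge2$, we have Wang's Harnack inequality \cite{w1} in the form
\[
S_1g(v)\le\big(S_1g^q(v')\big)^{1/q}\exp\frac{(1+L)^2|v-v'|^2}{2(q-1)} .
\]
Indeed, $X^v_t+(1-t)(v'-v)$ starts at $v'$, ends at $X_1^v$, and solves \eqref{sde} with an extra adapted drift bounded by $(1+L)|v-v'|$. Girsanov's theorem and H\"older's inequality give the bound.

Insert $v=X^y_{s-1}$ and $v'=X^{y'}_{s-1}$, take expectations, and use H\"older's inequality again. For a sufficiently large $q$, fixed from now on,
\[
S_sg(y)\le C\,\e^{\epsilon_s^2|y-y'|^2}\big(S_sg^q(y')\big)^{1/q}\qquad(s\ge1).
\]
Fix $s_0$ with $4q\epsilon_{s_0}^2\le a$. Let $\mathsf B_t$ be a ball of fixed radius, centered at $\varphi_t(x)$, with $\mu_t(\mathsf B_t)\ge1/2$. With $h_t(y)=C\exp(2\epsilon_{s_0}^2|y-\varphi_t(x)|^2)$, we obtain
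\begin{equation}\label{harn}
S_{s_0}g(y)\le h_t(y)\big(S_{s_0}g^q(y')\big)^{1/q}\quad(y'\in\mathsf B_t),\qquad\|h_t\|_{L^{2q}(\mu_t)}\le C .
\end{equation}

\smallskip
{\em Step 2: small values of $m$.}
Averaging the $q$-th power of \eqref{harn} over $y'\in\mathsf B_t$ shows that $S_{s_0}$ is uniformly bounded from $L^q(\mu_{t+s_0})$ to $L^{2q}(\mu_t)$. It is also a contraction between the $L^1$ spaces. By the Riesz--Thorin theorem, for $1<r\le q$, it is uniformly bounded from $L^r(\mu_{t+s_0})$ to $L^{\tilde r}(\mu_t)$, where
\[
1-\frac1{\tilde r}=\frac{2q-1}{2q-2}\Big(1-\frac1r\Big).
\]
Start from $2/r=2-\epsilon/2$. After finitely many steps the exponent is at least $2$. Hence $\mu_t((S_s\psi)^2)\le C_\epsilon m^{2-\epsilon/2}$ for all large $s$. This proves \eqref{key} for $m\le m_\epsilon$, where $m_\epsilon>0$ does not depend on $s$.

\smallskip
{\em Step 3: the other values of $m$.}
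The function $V(\tau)=\operatorname{Var}_{\mu_\tau}(S_{t+s-\tau}\psi)$ is nondecreasing on $[t,t+s]$ and bounded by $1$. For $\tau\le t+s-s_0$, put
\[
g=S_{t+s-\tau-s_0}\psi,\qquad u=S_{s_0}g,\qquad w=S_{s_0}g^2-u^2 .
\]
Then $\mu_\tau(w)=V(\tau+s_0)-V(\tau)$. Choose $y'\in\mathsf B_\tau$ with $w(y')\le2\mu_\tau(w)$. Applying \eqref{harn} to $|g-u(y')|\le1$ gives $|u(y)-u(y')|\le h_\tau(y)w(y')^{1/q}$. Thus
\[
V(t)\le V(\tau)\le C\big(V(\tau+s_0)-V(\tau)\big)^{2/q}.
\]
One of these increments is at most $1/\lfloor s/s_0\rfloor$. So $V(t)\to0$ uniformly as $s\to\infty$. For $m_\epsilon\le m\le1/2$ and large $s$, we get $m^2+V(t)\le2^\epsilon m^2\le m^{2-\epsilon}$. This proves \eqref{key}.

\smallskip
{\em Step 4: conclusion.}
By symmetry we may assume $0<m\le1/2$. Fix $s$ such that \eqref{key} holds with $\epsilon=1/2$. Let $u=S_s\psi$ and $m'=\frac54\sqrt m<0.9$. Markov's inequality gives $\mu_t(u\mathbf 1_{\{u\le m'\}})\ge m/5$. By concavity,
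\[
\mu_t(I(u))\ge\frac m5\,\frac{I(m')}{m'}\ge C^{-1}I(m),
\]
which is \eqref{unif}.

Now let $\psi\in C^1_b$ take values in $[0,1]$, and let $m=S_T\psi(x)\in(0,1/2]$. Given $\epsilon$, take $T$ large and put $u=S_{T-1}\psi$. By Jensen's inequality and \eqref{key}, the measure $u(X_1)\PP/m$ has relative entropy at most $\log(\mu_1(u^2)/m^2)\le\epsilon\log(1/m)$. Using \eqref{bismut}, \eqref{ent}, \eqref{unif} and \eqref{bobkov} in turn,
\[
|\nabla S_T\psi(x)|=|\E[u(X_1)\xi]|\le C\sqrt\epsilon\,I(m)\le C\sqrt\epsilon\;S_T\big(I(\psi)+|\nabla\psi|\big)(x),
\]
with $C$ independent of $\epsilon$ and $T$. The bound between the two ends holds for all $m$, by symmetry. For small $\epsilon$, Lemma \ref{slice} gives $|\nabla S_T\psi|\le\frac12S_T|\nabla\psi|$ for all $\psi\in C_b^1$. Iterating, and using $|\nabla S_t\psi|\le\e^{Lt}S_t|\nabla\psi|$ for $t\le T$, we obtain $\lambda_{\rm g}\ge(\log2)/T$. \qed

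\section{A duality lemma}\label{appB}

The following is Kuwada's argument \cite{ku}, applied to finite-dimensional distributions.

\begin{lemma}\label{dual}
Let $\theta>0$ and $A\ge\max(1,\theta)$. Suppose that
\[
|\nabla_x\E F|\le\theta\,\E|\nabla_TF|+A\,\E|\nabla^\circ F|
\]
for all $x$ and all cylinder functions on $[0,T]$. Then the process can be coupled at the rate $\gamma(t)=A\theta^{\lfloor t/T\rfloor}$, $t>0$.
\end{lemma}

\begin{proof}
Fix the times $t_i$, and let $\nu_x$ be the law of $(X^x_{t_i})_{i\le n}$. Put
\[
\mathsf K=\{v\in(\R^d)^n:\ |v_i|\le A\text{ for }i<n,\ |v_n|\le\theta\}.
\]
For $\Phi$ bounded and Lipschitz, and $r\ge0$, let $\Phi_r(w)=\max_{v\in\mathsf K}\Phi(w+rv)$. Convexity of $\mathsf K$ gives $\Phi_{r+h}(w)\ge\Phi_r(w+hv)$ for $v\in\mathsf K$ and $h\ge0$. This inequality survives mollification in $(r,w)$, taken one-sided in $r$. So the mollified function satisfies
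\[
\partial_r\widetilde\Phi_r\ge\theta|\nabla_n\widetilde\Phi_r|+A\sum_{i<n}|\nabla_i\widetilde\Phi_r| .
\]
By hypothesis, $r\mapsto\nu_{x+re}(\widetilde\Phi_r)$ is nondecreasing for every unit vector $e$. Removing the mollification, we get $\nu_x(\Phi)\le\nu_y(\Phi_{|x-y|})$.

Let $\Phi$ decrease to the indicator of a closed set $E$. Then $\nu_x(E)\le\nu_y(E+|x-y|\mathsf K)$. By Strassen's theorem \cite{st}, this inequality for all closed $E$ yields a coupling of $\nu_x$ and $\nu_y$ whose difference lies in $|x-y|\mathsf K$ almost surely.

Extend this coupling to the paths on $[0,T]$ using conditional laws, and let the $t_i$ run through the dyadic grids. The marginals are fixed, so these couplings are tight. In any weak limit, almost surely,
\[
\sup_{t\le T}|X^x_t-X^y_t|\le A|x-y|,\qquad|X^x_T-X^y_T|\le\theta|x-y| .
\]
The set of triples $(x,y,\text{coupling})$ with this property is closed, and its sections over $(x,y)$ are nonempty and compact. It therefore admits a Borel selection \cite[Theorem 18.18]{ke}. Use the selected coupling on each interval $[kT,(k+1)T]$, starting from the current pair of positions. Given the joint past at time $kT$, each component has the correct law on the next interval. So both marginals are the diffusion, and the stated rate follows by induction.
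\end{proof}

\begin{thebibliography}{99}
\bibitem{bl} D. Bakry, M. Ledoux, L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator, {\em Invent. Math.} 123 (1996).
\bibitem{bo} S. G. Bobkov, An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space, {\em Ann. Probab.} 25 (1997).
\bibitem{ccr} J.-R. Chazottes, P. Collet, F. Redig, Evolution of Gaussian concentration bounds under diffusions, arXiv:1903.07915.
\bibitem{dgw} H. Djellout, A. Guillin, L. Wu, Transportation cost-information inequalities and applications to random dynamical systems and diffusions, {\em Ann. Probab.} 32 (2004).
\bibitem{eb} A. Eberle, Reflection couplings and contraction rates for diffusions, {\em Probab. Theory Related Fields} 166 (2016).
\bibitem{em} A. El Alaoui, A. Montanari, An information-theoretic view of stochastic localization, {\em IEEE Trans. Inform. Theory} 68 (2022).
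\bibitem{el} R. Eldan, Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations, {\em Geom. Funct. Anal.} 28 (2018).
\bibitem{ke} A. S. Kechris, {\em Classical Descriptive Set Theory}, Springer, 1995.
\bibitem{ku} K. Kuwada, Duality on gradient estimates and Wasserstein controls, {\em J. Funct. Anal.} 258 (2010).
\bibitem{lu} Y. Lu, Uniform functional inequalities, Wasserstein and entropic contraction for Langevin diffusion without global dissipativity, arXiv:2612.47142.
\bibitem{lw} D. Luo, J. Wang, Exponential convergence in $L^p$-Wasserstein distance for diffusion processes without uniformly dissipative drift, arXiv:1407.1986.
\bibitem{m1} P. Monmarch\'e, Almost sure contraction for diffusions on $\R^d$. Application to generalised Langevin diffusions, arXiv:2009.10828.
\bibitem{m2} P. Monmarch\'e, Long-time $L^p$ Wasserstein contraction for diffusion processes without global dissipativity, arXiv:2603.00773.
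\bibitem{nu} D. Nualart, {\em The Malliavin Calculus and Related Topics}, 2nd ed., Springer, 2006.
\bibitem{rs} M.-K. von Renesse, K.-T. Sturm, Transport inequalities, gradient estimates, entropy and Ricci curvature, {\em Comm. Pure Appl. Math.} 58 (2005).
\bibitem{rw} M. R\"ockner, F.-Y. Wang, Weak Poincar\'e inequalities and $L^2$-convergence rates of Markov semigroups, {\em J. Funct. Anal.} 185 (2001).
\bibitem{st} V. Strassen, The existence of probability measures with given marginals, {\em Ann. Math. Statist.} 36 (1965).
\bibitem{w1} F.-Y. Wang, Logarithmic Sobolev inequalities on noncompact Riemannian manifolds, {\em Probab. Theory Related Fields} 109 (1997).
\bibitem{w2} F.-Y. Wang, Exponential contraction in Wasserstein distances for diffusion semigroups with negative curvature, arXiv:1603.05749.
\end{thebibliography}

\end{document}
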